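# How many time points must a local squared Wasserstein-2 loss couple to reconstruct an uncertain linear system?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local time-decoupled squared Wasserstein-2 loss compares two populations of trajectories one time point at a time, given their initial states. We determine how many time points must be compared jointly to recover the distribution of a bounded random $d\times d$ matrix $A$ in $\dot X=AX$. If $d\ge2$ and $A$ is almost surely cyclic, the answer is exactly $d-1$. Hence the time-decoupled loss identifies uncertain linear systems if and only if $d\le2$. The failure below the threshold extends to nonlinear and stochastic models. At the threshold, stability is at best logarithmic, and for $d=2$ we find the optimal rate up to a $\log\log$ factor.

**Highlights**

- The distribution of $A$ is determined with one time point fewer per trajectory than is needed to determine an individual $A$.
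- For $d\ge3$, an explicit differential operator generates infinitely many perturbations of the distribution that the time-decoupled loss cannot detect.

## 1. Introduction

In pharmacokinetics, ecology and cell biology, the members of a population often obey one differential equation with different coefficients. The unknown is then a distribution of parameters. Xia, Shen, Maini, Gaffney and Mogilner [1] fit this distribution with a stochastic neural network trained on a local time-decoupled squared Wasserstein-2 ($W_2$) loss. The loss conditions on the initial state and treats each later time separately. They bound it in terms of the parameter error. They leave sufficiency for future work, and connect it with whether distinct parameter values produce distinct trajectories.

We ask how much of the dependence between time points can safely be discarded. Our basic model is
$$
\dot X(t)=AX(t),\qquad t\in[0,T],\qquad X(0)\sim\nu_0,\qquad A\sim\mu, \tag{1.1}
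$$
where $A\in\mathbb R^{d\times d}$ is independent of $X(0)$. A vector $x$ is *cyclic* for $A$ if $x,Ax,\dots,A^{d-1}x$ form a basis, and $A$ is *cyclic* if it has such a vector. Almost every matrix is cyclic. A trajectory issued from a cyclic vector determines $A$, so (1.1) isolates the information lost by decoupling.

Earlier work treats related problems. A single matrix is recovered from a cyclic initial state and $d$ further equally spaced states, up to the choice of a matrix logarithm [2, 3, 4]. Snapshots can identify an unknown initial distribution under a known linear system [5], or one unknown linear SDE shared by the whole population [6]. For random coefficients, Masten [7, Theorem 4] showed that regressions sharing their regressors do not identify the joint coefficient distribution. In our notation, the laws of $Ax$ for all $x$ do not determine the law of $A$, even when $d=2$. Tang and Yu [8] avoid this obstruction in scalar dynamic panels by using exogenous covariates. Model (1.1) has no covariates, and we know of no earlier answer to our question for it.

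Our contributions are the following.

- We prove that the joint laws of $d-1$ time points determine $\mu$. For $d=2$, varying the observation time therefore removes Masten's obstruction.
- We prove that $d-2$ time points fail for every $\mu$ with a continuous density. The same holds for all nondegenerate models that are closed under linear changes of coordinates.
- We show that stability is Lipschitz above the threshold and at best logarithmic at the threshold. For $d=2$ we prove a nearly matching upper bound.

Section 2 establishes the threshold, and Section 3 treats stability. Section 4 gives examples, and Section 5 lists what remains open. The longer proofs are in the appendices.

## 2. A local squared $W_2$ loss that couples $m$ time points

Throughout, parameter distributions have compact support. The measure $\nu_0$ has compact support and dominates a positive multiple of Lebesgue measure on some ball. The letters $c,C$ denote positive constants that may change from line to line.

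**Definition 2.1.** Let $m\ge1$ and $\mathbf t=(t_1,\dots,t_m)$. Let $\nu_x(\mathbf t)$ and $\hat\nu_x(\mathbf t)$ be the laws of $(X(t_1),\dots,X(t_m))$ given $X(0)=x$, when the parameter has law $\mu$ and $\hat\mu$, respectively. The **local $m$-time squared $W_2$ loss** is
$$
\mathcal L_m(\mu,\hat\mu)=\int\!\!\int_{[0,T]^m}W_2^2\big(\nu_x(\mathbf t),\hat\nu_x(\mathbf t)\big)\,d\mathbf t\,\nu_0(dx).
$$

Thus $\mathcal L_1$ is the loss of [1], with exact conditional laws in place of empirical laws on $\delta$-neighborhoods. Dropping a time point gives $\mathcal L_{m+1}\ge T\mathcal L_m$.

**Lemma 2.1.** *For (1.1), if $\mathcal L_m(\mu,\hat\mu)=0$, then $\nu_x(\mathbf t)=\hat\nu_x(\mathbf t)$ for all $x\in\mathbb R^d$ and all $\mathbf t\in\mathbb R^m$, including negative times.*

*Proof.* The integrand is continuous, so it vanishes on a nonempty open set of $(x,\mathbf t)$. Each moment of $(e^{t_1A}x,\dots,e^{t_mA}x)$ is an entire function of $(x,\mathbf t)$. Hence the moments agree everywhere, and they determine compactly supported laws. ∎

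Our first result gives sufficiency.

**Theorem 2.1.** *For (1.1), suppose that $m\ge d-1$ and $\mathcal L_m(\mu,\hat\mu)=0$. Then $\mu$ and $\hat\mu$ have the same restriction to the set of cyclic matrices. In particular, $\hat\mu=\mu$ if $A\sim\mu$ is almost surely cyclic. If $d\le2$, then $\hat\mu=\mu$ without this assumption.*

The proof is in Appendix A for $d\ge3$ and in Appendix D for $d=2$. The case $d=1$ is immediate. For $m=d-1$, an individual supplies only $d^2-d$ numbers about its $d^2$ parameters, so the theorem cannot be proved by inverting trajectories one at a time.

The converse does not require linear dynamics.

**Definition 2.2.** Let $GL_d(\mathbb R)$ act smoothly on an open set $\Theta\subseteq\mathbb R^\ell$. Let $X(\cdot\,;x,\theta)$ be processes in $\mathbb R^d$ starting at $x$, whose finite-dimensional laws are weakly continuous in $(x,\theta)\in\mathbb R^d\times\Theta$. The model is **equivariant** if $X(\cdot\,;gx,g\theta)$ and $gX(\cdot\,;x,\theta)$ always have the same law. With $E_{ba}$ the matrix units, define vector fields on $\Theta$ by
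$$
L_{ab}F(\theta)=\frac{d}{ds}F(e^{sE_{ba}}\theta)\Big|_{s=0}.
$$
The model is **nondegenerate** if, for a dense set of $\theta$, some linear function $u$ satisfies $\det\big(L_{ab}u(\theta)\big)\ne0$.

For a matrix of operators, write $\operatorname{cdet}(M)=\sum_\pi\operatorname{sgn}(\pi)M_{\pi(1)1}\cdots M_{\pi(d)d}$. Set
$$
\mathcal D=\operatorname{cdet}\big(L_{ab}+(d-a-1)\delta_{ab}\big),
$$
and let $\mathcal D^*$ be its formal adjoint.

**Theorem 2.2.** *Consider a nondegenerate equivariant model, and let $m\le d-2$. Suppose that $\mu\ge c\,d\theta$ on a nonempty open set $O\subseteq\Theta$. Then the space $\mathcal D^*C_c^\infty(O)$ is infinite-dimensional. For every $h$ in this space with $\|h\|_\infty\le c$, the measure $\hat\mu=\mu+h\,d\theta$ is a probability measure, and*
$$
\hat\nu_x(\mathbf t)=\nu_x(\mathbf t)\qquad\text{for all }x\in\mathbb R^d,\ \mathbf t\in[0,T]^m .
$$

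The proof, in Appendix B, uses Capelli's identity [9]. The idea of describing what an integral transform can see through differential equations goes back to John [10], and Oshima [11] used Capelli operators in this way for Radon transforms.

**Corollary 2.1.** *For (1.1), let $\mu$ have a continuous density. Then $\mu$ is the only zero of $\mathcal L_m(\mu,\cdot)$ if and only if $m\ge d-1$. In particular, the time-decoupled loss $\mathcal L_1$ identifies $\mu$ if and only if $d\le2$.*

*Proof.* Non-cyclic matrices form a null set, so Theorem 2.1 gives sufficiency. Model (1.1) is equivariant under $A\mapsto gAg^{-1}$. For $u(A)=\operatorname{tr}(\Xi A)$ we have $L_{ab}u=(A\Xi-\Xi A)_{ab}$. The polynomial $\det(A\Xi-\Xi A)$ is nonzero when $A$ is diagonal with distinct entries and $\Xi$ is the matrix of a $d$-cycle, $d\ge2$. Hence the model is nondegenerate, and Theorem 2.2 gives necessity. ∎

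**Remark.** Both theorems also bear on the loss of [1] with a fixed $\delta>0$. The expected empirical loss depends on a candidate distribution only through $\hat\nu_x(t)$. Therefore all candidates in Theorem 2.2 have exactly the same expected loss as the true distribution, for every sample size and every $\delta$.

Conversely, suppose that $\nu_0$ has constant density on a ball of radius greater than $\delta$, as in the predator–prey example of [1]. Then Lemma 2.1, and so Theorem 2.1, remains valid when one conditions on $\|X(0)-x\|\le\delta$. Indeed, conditional moments are polynomials in $X(0)$, and averaging over balls preserves the leading part of a polynomial.

## 3. Stability of the reconstructed distribution

We next ask how small the loss must be to guarantee a given accuracy. For a compact set $K$ of matrices, define
$$
\omega_m(\epsilon)=\sup\big\{W_1(\mu,\hat\mu):\ \mu,\hat\mu\text{ supported in }K,\ \mathcal L_m(\mu,\hat\mu)\le\epsilon\big\}.
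$$
On $K$ we have $W_1\le W_2\le CW_1^{1/2}$.

**Theorem 3.1.** *Let $A_*$ have distinct real eigenvalues, and suppose that every point of $\operatorname{supp}\nu_0$ is cyclic for $A_*$. Let $K$ be a sufficiently small closed ball centered at $A_*$.*

1. *If $m\ge d$, then $W_2^2(\mu,\hat\mu)\le C\mathcal L_m(\mu,\hat\mu)$ for all $\mu,\hat\mu$ supported in $K$.*
2. *If $m=d-1$, then $\omega_m(\epsilon)\to0$ as $\epsilon\to0$, but $\omega_m(\epsilon)\ge c/\log(1/\epsilon)$ for small $\epsilon$.*
3. *If $m\le d-2$, then $\omega_m(0)>0$.*

The proof is in Appendix C. Part 1 is a direct consequence of the known formula for a single matrix [2, 4]. Part 2 adapts the oscillatory examples of limited-angle tomography [12]. For planar systems its lower bound is almost attained.

**Theorem 3.2.** *If $d=2$, then for every compact $K$ and all small $\epsilon$,*
$$
\omega_1(\epsilon)\le C\,\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)} .
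$$

The proof is in Appendix D. Thus the time-decoupled loss gives Lipschitz control of $\mu$ for one state variable and logarithmic control for two. For three or more, it does not determine $\mu$.

## 4. Examples

**Example 4.1.** Let $J$ be the planar rotation by a right angle, and let $g$ be uniform on $SO(4)$. For $\beta>0$ put
$$
A=g\operatorname{diag}(J,\beta J)g^{-1},\qquad \hat A=g\operatorname{diag}(J,-\beta J)g^{-1}.
$$
Their Pfaffians have opposite signs, so their laws have disjoint supports. For every reflection $R$, the matrix $\hat A$ has the law of $RAR$. Given $x,\xi_1,\xi_2\in\mathbb R^4$, choose $R$ fixing all three. This shows that $\sum_{j=1}^2\xi_j^\top e^{t_jA}x$ has the same law in both populations. Hence $\mathcal L_1=\mathcal L_2=0$.

If $\beta\ne1$, the matrices are cyclic, and Theorem 2.1 gives $\mathcal L_3>0$. If $\beta=1$, then $e^{tA}x=x\cos t+Ax\sin t$. The trajectory is then a function of $x$ and $X(\pi/2)$, so $\mathcal L_m=0$ for every $m$. Adding zero blocks shows that cyclicity cannot be omitted from Theorem 2.1 for any $d\ge4$.

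**Example 4.2.** Consider $dX=(AX+b)\,dt+Q^{1/2}dB_t$ with $Q$ positive definite. It is equivariant under $(A,b,Q)\mapsto(gAg^{-1},gb,gQg^\top)$, and it is nondegenerate by the proof of Corollary 2.1.

Consider also the neural ODE $\dot X=U\tanh(VX+b)$ with at least $d$ hidden units. It is equivariant under $(U,V,b)\mapsto(gU,Vg^{-1},b)$. It is nondegenerate because $L_{ab}\operatorname{tr}(\Xi U)=(U\Xi)_{ab}$. For $d\ge3$, the time-decoupled loss identifies no continuous parameter density in either model.

## 5. Summary and conclusions

For cyclic linear systems with $d\ge2$, a local $W_2$ loss must couple $d-1$ time points to identify the parameter distribution. Locally, it must couple $d$ to control the error by a power of the loss. Identifiability of each parameter value from its own trajectory is therefore not enough to justify decoupling.

Our positive results concern exact conditional laws and compactly supported parameters. We have not decided whether cyclicity can be omitted for $d=3$, whether the $\log\log$ factor is necessary, or what the optimal rate is for $m=d-1\ge2$. The negative results do not exclude identification within a restricted family of distributions.

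## Appendix A. Proof of Theorem 2.1 for $d\ge3$

We may take $m=d-1$. Let $\sigma$ be the restriction of $\mu-\hat\mu$ to the cyclic matrices.

**Step 1. From trajectories to hyperplanes.** Let $B$ be cyclic. For a column $x$ and a row $w$, let $V_B(x)$ have columns $x,Bx,\dots,B^{d-1}x$, and let $O_B(w)$ have rows $w,wB,\dots,wB^{d-1}$. These are the controllability and observability matrices. Consider the relations
$$
wB^ix=\delta_{i,d-1},\qquad 0\le i\le d-1. \tag{A.1}
$$
They make $O_B(w)V_B(x)$ anti-triangular with ones on the antidiagonal, so its determinant is $\pm1$. Consequently (A.1) defines a diffeomorphism $x\mapsto w=e_d^\top V_B(x)^{-1}$ between the full-measure open sets $\{\det V_B\ne0\}$ and $\{\det O_B\ne0\}$. Its inverse is $w\mapsto O_B(w)^{-1}e_d$. Differentiating (A.1) gives $dw\,V_B+(O_B\,dx)^\top=0$. Hence
$$
|\det(\partial w/\partial x)|=|\det O_B|/|\det V_B|=|\det V_B(x)|^{-2}. \tag{A.2}
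$$

Let $Se_i=e_{i+1}$ for $i<d$ and $Se_d=0$. Let $\Pi_w$ be the orthogonal projection onto $\ker w$. Fix a real singular matrix $\Xi$ and a continuous compactly supported $\eta\ge0$. For invertible $V$, with $w=e_d^\top V^{-1}$, put
$$
\psi(V)=\eta(w)\exp\!\big(\operatorname{tr}(VSV^{-1}\Pi_w\Xi)\big)\,|\det V|^{-2}.
$$
Put $\psi(V)=0$ for singular $V$. If $V=V_B(x)$ is invertible, its first $d-1$ columns span $\ker w$, so $VSV^{-1}\Pi_w=B\Pi_w$. For invertible cyclic $B$, the substitution $x=B^jx'$ and (A.2) give
$$
\int\psi\big(V_B(B^{-j}x)\big)\,dx=|\det B|^j\int\eta(w)\,e^{\operatorname{tr}(B\Pi_w\Xi)}\,dw. \tag{A.3}
$$
For non-cyclic $B$ the left side is zero.

Take $B=e^{tA}$ with $t\ne0$ small, uniformly over both supports. Then $A$ and $B$ are polynomials in each other, so one is cyclic exactly when the other is. For $0\le j\le d-1$, the columns of $V_B(B^{-j}x)$ are $x$ and the states at $d-1$ other times. By Lemma 2.1 and Tonelli's theorem, the left side of (A.3) has the same integral under $\mu$ and $\hat\mu$. Let $\eta$ concentrate at a row $w\ne0$ with $w\Xi=0$, for which $\Pi_w\Xi=\Xi$. We obtain
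$$
\int e^{jt\operatorname{tr}A}\exp\big(\operatorname{tr}(\Xi e^{tA})\big)\,d\sigma=0,\qquad 0\le j\le d-1.
$$
Replace $\Xi$ by $\Xi/t$, remove a constant factor, and take linear combinations in $j$. For every real singular $\Xi$ and $0\le i\le d-1$,
$$
\int (e^{t\operatorname{tr}A}-1)^i\exp\Big(\sum_{k\ge1}\frac{t^k\operatorname{tr}(\Xi A^{k+1})}{(k+1)!}\Big)\,e^{\operatorname{tr}(\Xi A)}\,d\sigma=0. \tag{A.4}
$$

**Step 2. The order of vanishing on singular matrices.** Suppose that $\sigma\ne0$. Then for some $n$ the polynomial $\Phi(\Xi)=\frac1{n!}\int(\operatorname{tr}\Xi A)^n\,d\sigma$ is nonzero. Write $\Phi=(\det)^r\Psi$, where $r\ge0$ and $\det$ does not divide $\Psi$.

The complex singular matrices are the products $UU'$ with $U$ of size $d\times(d-1)$ and $U'$ of size $(d-1)\times d$. Since $\det$ is irreducible, $\Psi(UU')\det(U'U)$ is a nonzero polynomial. Evaluating at a suitable real point gives a matrix $\Xi_0$ with a simple zero eigenvalue and $\Psi(\Xi_0)\ne0$. Conjugation preserves (A.4), so we may assume that $\Xi_0=\operatorname{diag}(Z,0)$ with $Z$ invertible.

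For a polynomial $P(A)$, let $\Lambda(P)$ be the $\sigma$-integral of the homogeneous part of degree $n$ of $P(A)e^{\operatorname{tr}(\Xi_0A)}$. Equivalently, $\Lambda(P)=P(\partial)\Phi(\Xi_0)$, where $A_{ij}$ is replaced by $\partial/\partial\Xi_{ji}$.

Let $P_i(A)$ be the coefficient of $t^r$ in the product of the first two factors in (A.4), at $\Xi=\Xi_0$. In the full integrand, a term of order $t^r$ and degree $l$ in $\Xi$ has degree $r+l$ in $A$. Scaling $\Xi$ separates these terms. Hence
$$
\Lambda(P_i)=0,\qquad 0\le i\le d-1. \tag{A.5}
$$

**Step 3. Computation of $\Lambda(P_i)$.** Split off the last row and column:
$$
A=\begin{pmatrix}A'&b\\ v^\top&a\end{pmatrix},\qquad \Xi=\begin{pmatrix}Z'&p\\ q^\top&y\end{pmatrix},\qquad z=v^\top Zb.
$$
Give each matrix entry a weight equal to the number of its indices that equal $d$. Every monomial of $\det\Xi$ has weight $2$, so every monomial of $\Phi$ has weight at least $2r$. All entries of positive weight vanish at $\Xi_0$. Thus $\Lambda$ annihilates every monomial of weight less than $2r$.

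At $Z'=Z$, the part of $\Phi$ of weight $2r$ is
$$
\Psi(\Xi_0)(\det Z)^r(y-Q)^r,\qquad Q=q^\top Z^{-1}p.
$$
The polynomial $z$ acts as $D=\partial_p^\top Z\,\partial_q$, and direct differentiation gives $DQ^k=k(k+d-2)Q^{k-1}$. With $(\cdot)_k$ the rising factorial, it follows that for $0\le k\le r$,
$$
\Lambda(z^ka^{r-k})=\kappa\,(-1)^k(d-1)_k,\qquad \kappa=r!\,\Psi(\Xi_0)(\det Z)^r\ne0. \tag{A.6}
$$

Expand $\operatorname{tr}(\Xi_0A^{k+1})$ as a sum over index paths. The endpoints differ from $d$, and each of the $k$ interior indices contributes weight $2$ if it equals $d$. So the highest weight is $2k$, and the corresponding part is $za^{k-1}$. The part of $\operatorname{tr}A$ of highest weight is $a$.

Put $f(s)=(e^s-1)/s-1$, and write $[s^r]$ for the coefficient of $s^r$. Modulo monomials of weight less than $2r$,
$$
P_i\equiv\sum_{k=0}^r\frac{z^ka^{r-k}}{k!}\,[s^r]\big((e^s-1)^if(s)^k\big).
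$$
By (A.6) and the binomial series,
$$
\Lambda(P_i)=\kappa\,[s^r]\frac{(e^s-1)^i}{(1+f(s))^{d-1}}=\kappa\,[s^r]\big(s^i\beta(s)^{d-1-i}\big),\qquad \beta(s)=\frac{s}{e^s-1}. \tag{A.7}
$$

**Step 4. Bernoulli numbers.** If $r\le d-1$, take $i=r$. Then (A.7) equals $\kappa\ne0$.

If $r\ge d$, take $i=d-3$ and put $k=r-d+3\ge3$. The identity $\beta^2=(1-s)\beta-s\beta'$ gives Euler's formula
$$
k!\,[s^k]\beta^2=(1-k)\mathsf B_k-k\,\mathsf B_{k-1},
$$
where $\mathsf B_k$ are the Bernoulli numbers. For $k\ge3$, exactly one of $\mathsf B_k$ and $\mathsf B_{k-1}$ is nonzero. So (A.7) is again nonzero.

Both cases contradict (A.5). Therefore $\sigma=0$. ∎

## Appendix B. Proof of Theorem 2.2

For vectors $y_0,\dots,y_{d-1}\in\mathbb R^d$, let $P_{ab}=\sum_jy_{j,a}\,\partial/\partial y_{j,b}$. Capelli's identity [9] states that
$$
\operatorname{cdet}\big(P_{ab}+(d-a)\delta_{ab}\big)=\det(y_{j,a})\,\det(\partial/\partial y_{j,a}). \tag{B.1}
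$$
Since $m\le d-2$, a function of $y_0,\dots,y_m$ does not depend on $y_{d-1}$. The right side of (B.1) therefore annihilates it.

Fix $\mathbf t$. For $\psi\in C_c^\infty(\mathbb R^{d(m+1)})$, define the continuous function
$$
F_\psi(\theta)=\int_{\mathbb R^d}\mathbb E\,\psi\big(x,X(t_1;x,\theta),\dots,X(t_m;x,\theta)\big)\,dx .
$$
Equivariance and the substitution $x\mapsto gx$ give $F_\psi(g\theta)=|\det g|\,F_{\psi_g}(\theta)$, where $\psi_g(y_0,\dots,y_m)=\psi(gy_0,\dots,gy_m)$. Differentiating along $g=e^{sE_{ba}}$ yields
$$
L_{ab}F_\psi=F_{(P_{ab}+\delta_{ab})\psi}.
$$
The difference quotients converge uniformly in $\theta$, so this also holds in the sense of distributions. Iterating and using (B.1), we get $\mathcal DF_\psi=0$.

Hence $\int F_\psi h\,d\theta=0$ for every $h\in\mathcal D^*C_c^\infty(O)$. Take $\psi=\eta(y_0)\varphi(y_1,\dots,y_m)$ and let $\eta$ concentrate at $x$. Then
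$$
\int\mathbb E\,\varphi\big(X(t_1;x,\theta),\dots,X(t_m;x,\theta)\big)\,h(\theta)\,d\theta=0
$$
for all $\varphi\in C_c^\infty$. Letting $\varphi\uparrow1$ gives $\int h\,d\theta=0$. So, when $\|h\|_\infty\le c$, the measure $\mu+h\,d\theta$ is a probability measure with the same $m$-time laws as $\mu$.

Finally, the principal symbol of $\mathcal D$ at the covector $du$ is $\det(L_{ab}u)$. By nondegeneracy, $\mathcal D^*$ is a nonzero operator on every ball in $O$. Test functions supported in disjoint balls give infinitely many linearly independent $h$. ∎

## Appendix C. Proof of Theorem 3.1

**Part 1.** It suffices to treat $m=d$. Fix $x_*\in\operatorname{supp}\nu_0$, and take $K$ so small that $x_*$ is cyclic for all $A\in K$. Choose $0<h<T/d$ such that $\|e^{hA}-I\|\le1/2$ on $K$. With $B=e^{hA}$,
$$
A=h^{-1}\log\big([Bx_*,\dots,B^dx_*]\,V_B(x_*)^{-1}\big),
$$
and $V_B(x_*)^{-1}$ is bounded on $K$. Thus the map $F_{x,\mathbf t}(A)=(e^{t_jA}x)_{j\le d}$ satisfies
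$$
\|F_{x,\mathbf t}(A)-F_{x,\mathbf t}(\hat A)\|\ge c\|A-\hat A\|,\qquad A,\hat A\in K,
$$
at $x=x_*$ and $\mathbf t=(h,\dots,dh)$. The map varies continuously in $C^1(K)$, and $K$ is convex. So the inequality persists on a neighborhood of this $(x,\mathbf t)$, which has positive measure. Pulling back optimal couplings and integrating over the neighborhood proves the claim.

**Part 2.** The probability measures on $K$ form a compact set on which $\mathcal L_{d-1}$ is continuous. Theorem 2.1 therefore gives $\omega_{d-1}(\epsilon)\to0$.

For the lower bound, a linear change of coordinates affects only constants. So let $A_*=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Then no coordinate of any $x\in\operatorname{supp}\nu_0$ vanishes.

Let $g_j(z)$ be the divided difference of $s\mapsto e^{sz}$ at the nodes $0,t_1,\dots,t_j$, with repetitions allowed. It is entire in $(z,\mathbf t)$. By Newton's interpolation formula, the observations $(e^{t_jA}x)_{j<d}$ are a function of $(g_j(A)x)_{j<d}$. The functions $1,g_1,\dots,g_{d-1}$ are a basis of the exponential polynomials with exponents $0,t_1,\dots,t_{d-1}$, counted with multiplicity. By Rolle's theorem, a nontrivial real combination of them has at most $d-1$ real zeros.

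Consider
$$
\Gamma(A)=\big(g_1(A)x,\dots,g_{d-1}(A)x,\ \text{diagonal of }A-A_*\big)\in\mathbb R^{d^2}.
$$
If $H$ lies in the kernel of $d\Gamma(A_*)$, then $H_{ii}=0$ and, for each $i$,
$$
\sum_{k\ne i}\frac{g_j(\lambda_k)-g_j(\lambda_i)}{\lambda_k-\lambda_i}\,H_{ik}x_k=0,\qquad 1\le j\le d-1.
$$
This square system is nonsingular. Otherwise some nontrivial combination $g$ of $g_1,\dots,g_{d-1}$ would make $g-g(\lambda_i)$ vanish at all $d$ eigenvalues. Hence $H=0$.

By the inverse function theorem and compactness, there are $r,\eta>0$, independent of $(x,\mathbf t)\in\operatorname{supp}\nu_0\times[0,T]^{d-1}$, with two properties. First, the local inverse $\Gamma^{-1}$ and its Jacobian $J$ are holomorphic and uniformly bounded on the polydisc of radius $2\eta$ about $\Gamma(A_*)$. Second, the real Frobenius ball $\|A-A_*\|\le r$ lies in $K$ and in the image under $\Gamma^{-1}$ of the polydisc of radius $\eta$.

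Put $\chi_n=(1-\|A-A_*\|^2/r^2)_+^{n+1}$ and $v=(A-A_*)_{11}$. In the coordinates $\Gamma$, the function $\chi_nJ$ is $C^n$ and compactly supported. Where it is nonzero, it agrees with a holomorphic function bounded by $C^n$. Cauchy's estimate gives $|\partial_v^n(\chi_nJ)|\le C^nn!$.

In these coordinates the observations do not depend on $v$. Let $\varphi$ be any measurable function of the observations with $|\varphi|\le1$. Integrating by parts $n$ times in $v$, we find a constant $L$ such that
$$
\Big|\int\varphi\,\chi_ne^{i\lambda v}\,dA\Big|\le C^nn!\,\lambda^{-n}\le e^{-n}\qquad\text{for }\lambda\ge Ln. \tag{C.1}
$$

Take $\lambda=Ln$. We have $M:=\int\chi_n\,dA\ge cn^{-d^2/2}$. By (C.1) at frequency $2\lambda$, $\int\chi_n\sin^2(\lambda v)\,dA\ge M/3$ for large $n$. By symmetry, the positive and negative parts of $\chi_n\sin(\lambda v)\,dA$ have equal mass, which therefore lies in $[M/6,M/2]$. Normalize them to obtain $\mu$ and $\hat\mu$.

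Testing against $\sin(\lambda v)/\lambda$ gives $W_1(\mu,\hat\mu)\ge2/(3Ln)$. By (C.1), the laws of the observations differ in total variation by at most $6e^{-n}/M$. Their supports are uniformly bounded, so $\mathcal L_{d-1}(\mu,\hat\mu)\le e^{-n/2}$ for large $n$. Choose $n=\lceil2\log(1/\epsilon)\rceil$.

**Part 3.** Apply Theorem 2.2 to the uniform distribution on $K$. ∎

## Appendix D. Proof of Theorem 3.2 and of Theorem 2.1 for $d=2$

Write $[F]_n$ for the homogeneous part of degree $n$ of a power series $F$. For a polynomial $P$, let $\|P\|$ be the largest modulus of a coefficient. We use the standard fact that, in degree at most $n$ and in a fixed number of variables, $\|P\|$ and the $L^2$ norm on a fixed ball are comparable up to a factor $C^n$. Define $h_{l,p,q}$ by
$$
(\xi^\top Bx)^l=\sum_{p,q=0}^lh_{l,p,q}(B)\,\xi_1^p\xi_2^{l-p}x_1^qx_2^{l-q}.
$$

**Lemma D.1.** *Let $\Lambda$ be a linear functional on the homogeneous polynomials of degree $n\ge1$ in $A\in\mathbb C^{2\times2}$. Suppose that $|\Lambda([h_{l,p,q}(e^A-I)]_n)|\le1$ for all $p,q\le l\le n$. Then $|\Lambda(P)|\le(Cn)^{Cn}$ for every monomial $P$ of degree $n$.*

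*Proof.* **Step 1. Harmonic functions.** Let $\Box=\partial_{11}\partial_{22}-\partial_{12}\partial_{21}$. On the quaternions $\mathbb RI\oplus\mathfrak{su}(2)$, a real form of $\mathbb C^{2\times2}$, it is a multiple of the Laplacian of $\mathbb R^4$. Its kernel in degree $l$ thus has dimension $(l+1)^2$.

Since $\Box(\xi^\top Bx)^l=0$, each $h_{l,p,q}$ lies in this kernel. These polynomials are nonzero, have integer coefficients, and share no monomials. So they form a basis, in which the coordinates of a polynomial $h$ are at most $\|h\|$ in modulus. For every holomorphic germ $h$ at $0$ with $\Box h=0$, we conclude that
$$
\big|\Lambda([h(e^A-I)]_n)\big|\le(n+1)^3\max_{l\le n}\|[h]_l\|. \tag{D.1}
$$

**Step 2. Separation of variables.** Write $A=\tau I+N$ with $\operatorname{tr}N=0$. On $\mathfrak{su}(2)\cong\mathbb R^3$, $\det N=\rho^2$ is the squared length. The formula $e^A=e^\tau(\cos\rho\,I+\sin\rho\,N/\rho)$ gives spherical coordinates on $\mathbb R^4$, in which the Laplacian is
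$$
e^{-2\tau}\big(\partial_\tau^2+2\partial_\tau+\partial_\rho^2+2\cot\rho\,\partial_\rho+\sin^{-2}\!\rho\,\Delta_{S^2}\big).
$$

Let $Y$ be a homogeneous harmonic polynomial of degree $j\le n$ on $\mathbb R^3$. For complex $|k|\le1$, let $u=\sum_ac_a(k)\rho^{j+2a}$, with $c_0=1$, be the convergent Frobenius solution of
$$
u''+2\cot\rho\;u'+\Big(k(k+2)-\frac{j(j+1)}{\sin^2\rho}\Big)u=0.
$$
Put
$$
H_k(A)=e^{k\tau}Y(N)\sum_{a\ge0}c_a(k)(\det N)^a .
$$
Then $h(B)=H_k(\log(I+B))$ satisfies $\Box h=0$ on the real form near $0$, and hence as a holomorphic germ.

We have $1/\rho-\cot\rho=\sum_{b\ge1}\kappa_b\rho^{2b-1}$, where $\kappa_b=2\zeta(2b)\pi^{-2b}$ and $0<\kappa_b\le\kappa_1=1/3$. Substituting this series and its derivative into the equation gives
$$
2a(2a+2j+1)c_a=-k(k+2)c_{a-1}+\sum_{b=1}^a\kappa_b\big[2j+4(a-b)+j(j+1)(2b-1)\big]c_{a-b}. \tag{D.2}
$$
Thus $|c_a|\le(Cn)^{Ca}$ for $a\le n$. The Taylor coefficients of $H_k$ through degree $n$ are therefore at most $(Cn)^{Cn}\|Y\|$. Composing that Taylor polynomial with $\log(I+B)$ and applying Cauchy's estimate on a fixed polydisc gives the same bound for $h$.

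Put $s=n-j$ and $m_a=\Lambda\big(\tau^{s-2a}(\det N)^aY\big)/(s-2a)!$. By (D.1),
$$
\Big|\sum_{0\le2a\le s}m_a\,k^{s-2a}c_a(k)\Big|=|\Lambda([H_k]_n)|\le(Cn)^{Cn}\|Y\|,\qquad |k|\le1. \tag{D.3}
$$

**Step 3. Separating the terms at $k=0$.** Set $\iota_a=1$ if $j=0<a$, and $\iota_a=0$ otherwise. We claim that for $a\le n$,
$$
c_a(k)=\gamma_ak^{\iota_a}(1+e_a(k)),\qquad |\gamma_a|\ge(10n^2)^{-a},\qquad |e_a(k)|\le(1+3|k|)^a-1. \tag{D.4}
$$

Suppose first that $j\ge1$. At $k=0$, all coefficients on the right of (D.2) are positive, and that of $c_{a-1}$ is at least $4/3$. The term $k(k+2)$ changes this coefficient by a relative amount of at most $3|k|$. Also $2a(2a+2j+1)\le10n^2$. Induction gives (D.4) with $\gamma_a>0$.

If $j=0$, then $c_1=-\frac k3(1+\frac k2)$. For $a\ge2$, the coefficient of $c_0$ in (D.2) vanishes, and that of $c_{a-1}$ is at least $4/3$ at $k=0$. The same induction applies to $-c_a/k$. This proves (D.4).

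On the circle $|k|=R:=1/(30n^2)$ we have $|e_a|\le1/(4n)$. The sum in (D.3) has at most $2n$ terms, and the exponents $s-2a+\iota_a$ are distinct. Let $M=\max_a|m_a\gamma_a|R^{s-2a+\iota_a}$. Cauchy's estimate for the polynomial $\sum_am_a\gamma_ak^{s-2a+\iota_a}$ gives
$$
M\le(Cn)^{Cn}\|Y\|+M/2.
$$
Consequently $|\Lambda(\tau^{s-2a}(\det N)^aY)|\le(Cn)^{Cn}\|Y\|$.

Finally, expand a monomial of degree $n$ in powers of $\tau$ and in spherical harmonics. It is a sum of at most $(n+1)^2$ terms $\tau^i(\det N)^aY$. Orthogonality on $S^2$ and the comparison of norms give $\|Y\|\le C^n$ for each term. The lemma follows. ∎

Now let $\sigma=\mu-\hat\mu$, with both measures supported in $K$ and $\mathcal L_1(\mu,\hat\mu)\le\epsilon$. For $l\le n$, $\|\xi\|\le1$, $x\in\operatorname{supp}\nu_0$ and $t\in[0,T]$, a Lipschitz bound gives
$$
\Big|\int\big(\xi^\top(e^{tA}-I)x\big)^l\,d\sigma\Big|\le C^n\,W_2\big(\nu_x(t),\hat\nu_x(t)\big).
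$$
Square this and integrate over $t$, over $\xi$, and over a ball on which $\nu_0\ge c\,dx$. By the comparison of norms, the entire function $F(t)=\int h_{l,p,q}(e^{tA}-I)\,d\sigma$ satisfies $\|F\|_{L^2(0,T)}\le C^n\sqrt\epsilon$. Its $n$-th Taylor coefficient is $F_n=\int[h_{l,p,q}(e^A-I)]_n\,d\sigma$.

Choose $C_0\ge2$ such that $\|P\|\le C_0^M\|P\|_{L^2(0,T)}$ for polynomials of degree at most $M$, for all $M\ge1$. On $|t|\le2C_0T$ we have $|F|\le C^n$. So on $[0,T]$, the Taylor polynomial of degree $M$ differs from $F$ by at most $C^n(2C_0)^{-M}$. Hence
$$
|F_n|\le C^n\big(C_0^M\sqrt\epsilon+2^{-M}\big),\qquad n\le M.
$$
With $M=\lfloor\log(1/\epsilon)/(4\log C_0)\rfloor$, this is at most $C^n\epsilon^\alpha$ for a fixed $\alpha>0$. By Lemma D.1, every moment of $\sigma$ of degree $1\le n\le M$ is at most $(Cn)^{Cn}\epsilon^\alpha$ in modulus.

By Jackson's theorem [13], a 1-Lipschitz function on a fixed ball containing $K$ is within $C/n$ of a polynomial of degree at most $n$. After a constant is subtracted, this polynomial is bounded by $C$, so its coefficients are at most $C^n$. Kantorovich duality now gives
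$$
W_1(\mu,\hat\mu)\le \frac Cn+(Cn)^{Cn}\epsilon^\alpha,\qquad 1\le n\le M.
$$
Taking $n=\lfloor c\log(1/\epsilon)/\log\log(1/\epsilon)\rfloor$ with $c$ small proves Theorem 3.2. Letting $\epsilon\to0$ proves Theorem 2.1 for $d=2$. ∎

## References

[1] M. Xia, Q. Shen, P. Maini, E. Gaffney, A. Mogilner. A new local time-decoupled squared Wasserstein-2 method for training stochastic neural networks to reconstruct uncertain parameters in dynamical systems. arXiv:2503.05068.

[2] S. Stanhope, J. E. Rubin, D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM J. Appl. Dyn. Syst.* 13 (2014).

[3] Y. Wang, W. Huang, M. Gong, X. Geng, T. Liu, K. Zhang, D. Tao. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. arXiv:2210.05955.

[4] M. Petrica, I. Popescu. Generic local identifiability for ODE inverse problems from discrete observations. arXiv:2408.14616.

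[5] S. Zeng, S. Waldherr, C. Ebenbauer, F. Allgöwer. Ensemble observability of linear systems. arXiv:1507.01841.

[6] V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva, G. Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.

[7] M. A. Masten. Random coefficients on endogenous variables in simultaneous equations models. *Rev. Econ. Stud.* 85 (2018).

[8] X. Tang, P. Yu. Estimation of random-coefficient dynamic panel data models with a fixed $T$. arXiv:2608.23988.

[9] R. Howe, T. Umeda. The Capelli identity, the double commutant theorem, and multiplicity-free actions. *Math. Ann.* 290 (1991).

[10] F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4 (1938).

[11] T. Oshima. Generalized Capelli identities and boundary value problems for $GL(n)$. In *Structure of Solutions of Differential Equations*, World Scientific, 1996.

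[12] F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.

[13] D. J. Newman, H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.
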